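# Towards Optimal Off-policy Guarantees for Runtime Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learned from logged feedback should come with a lower bound on its improvement. For max-min doubly robust learning, Xu, Ye, Ruan and Yang (2022) gave such a bound with slack of order $\mathcal R_n(\mathcal F)/q$. Here $\mathcal R_n(\mathcal F)$ is the Rademacher complexity of the policy class and $q$ bounds the propensities from below. We reduce the slack to $\mathcal R_n(\mathcal F)/\sqrt q$ for every class and every sample size, with no logarithmic loss, by shrinking the importance weights of all policies jointly. The bound also holds when an adaptive adversary who sees the rewards perturbs the logging policy, and its general form needs no uniform overlap. For every class, logging policy and list of contexts, the resulting uniform error is optimal up to a universal constant among estimators that sum over records. Among all estimators it is optimal up to one logarithm, and we show that a gap of nearly this size can occur.

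## 1 Introduction

Logged feedback lets us compare many policies without serving any of them. To act on the comparison, we need a lower bound on the improvement that holds for all candidates at once. Real logs make this difficult in several ways:

1. a recommender with hundreds of items shows most of them with tiny probability;
2. a serving system departs from its design in reaction to recent traffic;
3. an operator intervenes using information that never reaches the log.

Xu et al. (2022) call such departures *runtime uncertainty*. They minimize a doubly robust (DR) estimate over propensities within a factor $e^{\pm\alpha}$ of the design $\pi_0$, and over a band of reward models. When rewards and models are bounded by $B$, their Theorem 1 takes the form

$$
V(\pi)-V(\pi_0)\ \ge\ \min_{p,r}\hat V_{\rm DR}(\pi;p,r)-\hat V(\pi_0)-O\Big(\frac Bq\Big[\mathcal R_n(\mathcal F)+\sqrt{\tfrac{\log(3/\delta)}n}\Big]\Big).\tag{1}
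$$

Their proof assumes that the log was generated by $\pi_0$ itself. Moreover, a single policy can be evaluated with error of order $1/\sqrt{qn}$, which suggests that the factor $1/q$ is too large.

That factor turns out to be necessary for the estimator in (1). Our strategy is therefore to keep the max-min form and change the weights, which we choose through one convex program over the whole class. Our contributions are the following.

- We prove an improvement bound with $1/\sqrt q$ in place of $1/q$. It holds for adaptively perturbed, confounded logs, and extends to logs without uniform overlap (Theorem 1).
- For each class and logging policy, we determine the best uniform error of additive estimators up to constants. We show that other estimators gain at most a factor $\log n$, and sometimes gain $\log n/\log\log n$ (Theorem 2).
- We characterize the classes that can be learned off-policy at the root-$n$ rate, and the best constant up to a universal factor (Theorem 3).

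## 2 Background and Related Work

| | Policy class | Log | Role of overlap |
|---|---|---|---|
| Xu et al. | arbitrary | i.i.d. from $\pi_0$ | factor $1/q$ |
| Athey–Wager; Zhou et al. | VC or entropy condition | i.i.d. | variance in the leading term |
| Pessimistic learning | finite, Natarajan or PAC-Bayes | known propensities | coverage of each policy |
| Kallus–Zhou; Hess et al. | VC-type or Rademacher | i.i.d., confounded | uniform overlap assumed |
| This paper | arbitrary | adaptive, confounded | factor at most $1/\sqrt q$ |

**Policy learning.** Square-root dependence on overlap is known under structural conditions on the class (Athey and Wager 2021; Zhou et al. 2023). It is also known for pessimistic learners (Jin et al. 2022; Gabbianelli et al. 2024; Sakhi et al. 2024). These results do not give it in terms of the Rademacher complexity of an arbitrary stochastic class. Some adapt to the individual policy or to the reward variance, and can be smaller than our bound in favorable cases. Our optimality statements concern error that is uniform over the class and worst-case over rewards.

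**Weight shrinkage.** Trading bias for variance in the weights is well established (Wang et al. 2017; Kallus 2018; Su et al. 2020). For one policy in a multi-armed bandit, Ma et al. (2022) characterize the minimax error by a split into an $\ell_1$ part and a weighted $\ell_2$ part. Our complexity extends that split to classes.

**Unobserved confounding.** Kallus and Zhou (2018) and Hess et al. (2025) prove improvement guarantees under a sensitivity model with i.i.d. records. We allow the perturbation to depend on the history. We obtain its price up to constants, and do not seek sharp identification bounds.

**Chaining.** Our main external tool is the Bernoulli theorem of Bednorz and Latała (2014). Truncating each link of a chain at its own level is classical (Talagrand 2021). The closest work in method is Bartl and Mendelson (2025), who chain robust mean estimators for i.i.d. data and obtain Gaussian-complexity bounds. Comparing an adversary of bounded density with independent sampling is an idea from smoothed online learning (Haghtalab et al. 2021).

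## 3 Preliminary

**Model.** There are $k$ actions. The pairs $(x_i,R_i)$, $i\le n$, are i.i.d., where $R_i\in[-B,B]^k$ lists the potential rewards. The value of a policy is $V(\pi)=\mathbb E\sum_a\pi(a|x_1)R_{1a}$. The design $\pi_0$ is known and positive, and we write $\mu_{ia}=\pi_0(a|x_i)$.

**Runtime uncertainty.** Let $\mathcal U_\gamma(i)$ be the set of probability vectors $p$ with $e^{-\gamma}\le p(a)/\mu_{ia}\le e^\gamma$ for all $a$. An *executor of radius $\beta$* chooses $p_i\in\mathcal U_\beta(i)$ in round $i$, and then $a_i$ is drawn from $p_i$. Its choice may depend on all contexts, all potential rewards, earlier actions and private randomness. The learner sees only $(x_i,a_i,r_i)$, where $r_i=R_{ia_i}$. The setting of (1) is $\beta=0$.

**Notation.** For $n\times k$ arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are entrywise, and $\|y\|_*^2=\sum_{i,a}y_{ia}^2/\mu_{ia}$. We represent a policy by the array
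$$t_\pi(i,a)=\big(\pi(a|x_i)-\mu_{ia}\big)/n .$$
The symbols $\epsilon_i,\epsilon_{ia}$ denote independent fair signs. The complexity in (1), averaged over the signs, is
$$\mathcal R_n(\mathcal F)=\mathbb E_\epsilon\sup_{\pi\in\mathcal F}\Big|\frac1n\sum_{i,a}\epsilon_{ia}\pi(a|x_i)\Big|.$$
The constants $c,C$, and those implicit in $\asymp$, are universal. We make the usual measurability assumptions.

## 4 Shrunken Estimators under $\ell_\infty$ Uncertainty

**The estimator.** Give each $\pi\in\mathcal F$ a weight array $u_\pi$, which may depend on the contexts but not on the actions or rewards. Put
$$
\hat\Delta(\pi;p,r)=\langle t_\pi,r\rangle+\sum_{i=1}^n\frac{u_\pi(i,a_i)}{p(i,a_i)}\big(r_i-r(i,a_i)\big).
$$
For $u_\pi=t_\pi$, this is the DR estimate of $V(\pi)-V(\pi_0)$. Following Xu et al., we minimize record by record over
$$\Pi=\{p:\ p(i,\cdot)\in\mathcal U_\alpha(i)\},\qquad \mathcal B=\{r:\ \hat f_a(x_i)\le r(i,a)\le\hat g_a(x_i)\}.$$
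The functions $\hat f\le\hat g$ take values in $[-B,B]$. They are fixed, or fitted on separate data, and need not be accurate.

**Choosing the weights.** Simulate independent actions $a_i'\sim\pi_0(\cdot|x_i)$, and set $\xi_{ia}=\epsilon_i\mathbf 1\{a_i'=a\}/\mu_{ia}$. For $\ell\ge1$, the cost of the weights is
$$
S_\ell(u)=\sup_\pi\|t_\pi-u_\pi\|_1+\Big\|\sup_\pi|\langle u_\pi,\xi\rangle|\Big\|_{L^\ell},
$$
where the contexts are held fixed. The first term measures bias and the second measures noise. The cost is convex in $u$ and involves no unknown quantity.

**The complexity.** Let $\zeta_{ia}=\epsilon_{ia}/\sqrt{\mu_{ia}}$, and define
$$
\mathcal W_n=\mathbb E_\epsilon\sup_\pi|\langle t_\pi,\zeta\rangle|,\qquad
\mathcal K_n=\inf_{(v_\pi)}\Big\{\sup_\pi\|t_\pi-v_\pi\|_1+\mathbb E_\epsilon\sup_\pi|\langle v_\pi,\zeta\rangle|\Big\}.
$$
The confidence level enters through
$$N_\ell(y)=\min_v\big\{\|y-v\|_1+\sqrt\ell\,\|v\|_*\big\},\qquad \mathcal E_\ell=\sup_\pi N_\ell(t_\pi).$$
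The function $N_\ell$ is a norm, and Khintchine's inequality gives $\mathcal E_1\le\sqrt2\,\mathcal K_n$.

If $\pi_0\ge q$, then contraction ((T1) in Appendix A) and the bound $\|t_\pi\|_*^2\le1/(qn)$ give
$$
\mathcal K_n\le\mathcal W_n\le\frac{\mathcal R_n(\mathcal F)+n^{-1/2}}{\sqrt q},\qquad \mathcal E_\ell\le\sqrt{\frac{\ell}{qn}}.\tag{2}
$$

The first lemma shows that good weights exist.

**Lemma 1.** *For every class, every list of contexts and every $\ell\ge1$,*
$$\inf_uS_\ell(u)\le C(\mathcal K_n+\mathcal E_\ell).$$

The second lemma lets the simulated actions stand in for the executor.

**Lemma 2.** *Condition on the contexts and potential rewards. Let $f_1,\dots,f_n$ be fixed maps from the actions to a vector space, and let $\Phi$ be a real convex function on that space. For every executor of radius $\beta$,*
$$
\mathbb E\,\Phi\Big(\sum_i\Big[f_i(a_i)-\sum_ap_i(a)f_i(a)\Big]\Big)\le\mathbb E\,\Phi\Big(2e^\beta\sum_i\epsilon_if_i(a_i')\Big).
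$$

Both proofs are in Appendix B.

## 5 Learning Algorithm and Guarantee

> **Algorithm 1: Max-min learning with jointly shrunken weights**
>
> *Input:* the log, $\pi_0$, $\mathcal F$, the radius $\alpha$, the band $[\hat f,\hat g]$ and $\delta\in(0,1)$.
>
> 1. Set $\ell=\log(4/\delta)$.
> 2. From the contexts alone, choose $u$ that minimizes $S_\ell$ within a factor of two.
> 3. Return a maximizer $\hat\pi\in\mathcal F$ of $\min_{p\in\Pi,r\in\mathcal B}\hat\Delta(\pi;p,r)$.

**Theorem 1.** *Let the executor have radius $\beta\le\alpha$. With probability at least $1-\delta$, every $\pi\in\mathcal F$ satisfies*
$$
V(\pi)-V(\pi_0)\ \ge\ \underbrace{\min_{p\in\Pi,\,r\in\mathcal B}\hat\Delta(\pi;p,r)}_{\rm I}\ -\ \underbrace{B\Big(24e^{2\beta}S_\ell(u)+9\sqrt{\ell/n}\Big)}_{\rm II}.
$$
*Moreover, $S_\ell(u)\le C(\mathcal K_n+\mathcal E_\ell)$. In particular, if $\pi_0\ge q$, then*
$$
{\rm II}\ \le\ \frac{CBe^{2\beta}}{\sqrt q}\Big(\mathcal R_n(\mathcal F)+\sqrt{\frac{\log(4/\delta)}n}\Big).\tag{3}
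$$
*If $\alpha\le1$ and $\hat f=\hat g$, then on the same event every $\pi\in\mathcal F$ also satisfies*
$$
V(\pi)-V(\pi_0)\le{\rm I}+26B\alpha\,\mathcal L(\pi)+C\cdot{\rm II},\qquad\text{where }\ \mathcal L(\pi)=\sum_{i,a}(1-\mu_{ia})|t_\pi(i,a)|\le2 .
$$
*In that case $V(\pi)-V(\hat\pi)\le26B\alpha\mathcal L(\pi)+C\cdot{\rm II}$ for every $\pi\in\mathcal F$.*

The proof is in Appendix C. At $\beta=0$, inequality (3) improves the order of the slack in (1) by the factor $\sqrt q$, with the same complexity measure. There is no minimum sample size and no remainder of order $1/(qn)$. Term II itself has explicit constants, since $C$ enters only when we bound its size.

The general bound can be far smaller than (3). For example, setting $v_\pi=0$ on poorly explored entries charges them their $\ell_1$ mass, however small their propensities are. To make the slack vary with the policy, one can apply the theorem to fixed subclasses $\mathcal F_j$ at confidence levels $\delta/(j(j+1))$.

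## 6 Lower Bound and Example

**Optimality on every instance.** Fix $\mathcal F$, $\pi_0$ and $x_1,\dots,x_n$. Let the $R_i$ be independent, each with an arbitrary law on $[-1,1]^k$. For distinct contexts, this is our model conditioned on the contexts. The *risk* of an estimator $D$ is the supremum of
$$\mathbb E\sup_\pi\big|D(\pi)-\langle t_\pi,\mathbb ER\rangle\big|$$
over reward laws and executors of radius $\beta$.

Let $\mathfrak M$ be the infimum of the risk over all estimators. Let $\mathfrak M^{\rm add}$ be the infimum over *additive* estimators, $D(\pi)=\sum_i\phi_{\pi,i}(a_i,r_i)$, where the functions $\phi_{\pi,i}$ may be tailored to the instance. This family contains inverse propensity weighting, DR with a fixed model, and the objective in (1) with a fixed band. It also contains their clipped, switched and smoothed versions, with any tuning that depends only on the instance. Write $\mathcal L=\sup_\pi\mathcal L(\pi)$.

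**Theorem 2.** *For every instance and every $\beta\in[0,1]$:*

*(a) $\mathfrak M^{\rm add}\asymp\beta\mathcal L+\mathcal K_n$. Term I attains this order with $\alpha=\beta$, $\ell=1$ and $\hat f=\hat g=0$.*

*(b) $\displaystyle\mathfrak M\ge c\Big(\beta\mathcal L+\frac{\mathcal K_n}{\log(2+\min\{n,\log|\mathcal F|\})}\Big)$.*

*The logarithm in (b) is nearly necessary:*

*(c) For infinitely many $n$, there is an instance with $\beta=0$ and $0<\mathfrak M\le C\,\mathcal K_n\log\log n/\log n$.*

**Optimality for learning.** Return to the i.i.d. model, with $B=1$ and $\beta=0$. Let ${\rm Reg}_n$ be the minimax value of $\mathbb E[\sup_{\pi\in\mathcal F}V(\pi)-V(\hat\pi)]$. The infimum is over all learners with output in $\mathcal F$, and the supremum is over all laws of $(x,R)$.

**Theorem 3.** *Suppose that $\pi_0\in\mathcal F$, and let $w=\sup_m\sup_{x_1,\dots,x_m}\sqrt m\,\mathcal W_m\in[0,\infty]$. Then*
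$$cw\le\liminf_{n}\sqrt n\,{\rm Reg}_n\le\sup_n\sqrt n\,{\rm Reg}_n\le Cw .$$

Thus root-$n$ learning is possible exactly when $w<\infty$, and then the limiting rate is available at every sample size. Theorems 2 and 3 are proved in Appendices D and E.

**Why the weights must change.** Take uniform logging on $k\ge2e^\alpha$ actions, $q=1/k$, $\beta=0$ and $\hat f=\hat g=0$. Let all rewards equal one, so that every policy has value one. The context is $0$ with probability $1-\eta$, where $\eta=2e^\alpha q$, and is otherwise uniform on $\{1,\dots,n^3\}$. Let $\mathcal F$ contain all deterministic policies that play action 1 at context $0$.

Let $n\to\infty$. The number $N$ of records with a nonzero context satisfies $N/n\to\eta$ in probability, and $\mathcal R_n(\mathcal F)\le N/n+n^{-1/2}$. With probability tending to one these contexts are distinct, so some policy copies the logged action on all of them. Its empirical improvement in (1) is at least $e^{-\alpha}kN/n-1\to1$, while its true improvement is zero. The coefficient of $\mathcal R_n(\mathcal F)$ in (1) must therefore be at least $e^{-\alpha}/(2q)$.

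In contrast, take $v_\pi=t_\pi$ at context $0$ and $v_\pi=0$ elsewhere. This gives $\mathcal K_n\le2N/n+\sqrt{k/n}$, so our slack is $O(e^\alpha q)$ in the limit.

## 7 Conclusion

Joint shrinkage gives max-min off-policy learning a square-root dependence on overlap for every policy class. In the uniform error, adaptive runtime uncertainty of radius $\beta\le1$ adds a term of order $\beta\mathcal L$, which no estimator can avoid.

These results are statistical. The convex program has one weight array per policy, and we do not claim an efficient algorithm for large classes. A constant-factor formula for $\mathfrak M$ on every instance also remains open. By Theorem 2(c), attaining it would require non-additive estimators.

# Appendix

## A Results used from the literature

For a finite pseudometric space, let
$$\gamma_2(A,d)=\inf\max_{y\in A}\sum_{s\ge0}2^{s/2}d(y,A_s).$$
The infimum is over subsets $A_s\subset A$ with $|A_0|=1$ and $|A_s|\le2^{2^s}$. For finite $A\subset\mathbb R^N$, let $b(A)=\mathbb E\max_{y\in A}\langle y,\epsilon\rangle$. Let $g(A)$ be the same quantity with standard Gaussians in place of signs.

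**(T1) Contraction** (Ledoux and Talagrand 1991, Theorems 4.4 and 4.12). Let $A\subset\mathbb R^N$ be bounded, let $\ell\ge1$, and let the $\varphi_j$ be 1-Lipschitz with $\varphi_j(0)=0$. Then
$$\Big\|\sup_{y\in A}\Big|\sum_j\epsilon_j\varphi_j(y_j)\Big|\Big\|_{L^\ell}\le2\Big\|\sup_{y\in A}|\langle y,\epsilon\rangle|\Big\|_{L^\ell}.$$
The factor 2 can be dropped when the $\varphi_j$ are linear.

**(T2) Majorizing measures and chaining** (Talagrand 2021, Chapter 2). For the Euclidean distance, $\gamma_2(A)\le Cg(A)$. If $0\in A$, then $\mathbb E\max_{y\in A}|\langle y,\epsilon\rangle|\le C\gamma_2(A)$.

**(T3) The Bernoulli theorem** (Bednorz and Latała 2014). There are sets $A_1,A_2$ such that $A\subset A_1+A_2$, $\sup_{y\in A_1}\|y\|_1\le Cb(A)$ and $g(A_2)\le Cb(A)$.

**(T4) Decomposition of random series** (Talagrand 2021, Chapter 11; see also Bednorz and Martynek 2022). Let $Z_1,\dots,Z_n$ be independent random functions on a finite set $T$, and let $S=\mathbb E\max_\tau\sum_i\epsilon_iZ_i(\tau)$. There is a decomposition $Z_i=Z_i^1+Z_i^2$ such that
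$$\gamma_2(T,d)\le CS,\qquad\mathbb E\max_\tau\sum_i|Z_i^2(\tau)|\le CS,$$
where $d(\tau,\tau')^2=\sum_i\mathbb E\big(Z_i^1(\tau)-Z_i^1(\tau')\big)^2$.

**Reduction to finite classes.** The arrays $t_\pi$ form a bounded subset of $\mathbb R^{nk}$. Hence, for each $\eta>0$, some finite subclass is an $\eta$-net in $\|\cdot\|_1$. Giving each policy the weights of its nearest net point raises $S_\ell$, or the objective defining $\mathcal K_n$, by at most $\eta$. Passing to a subclass cannot increase $\mathcal K_n$, $\mathcal E_\ell$ or the minimax risks. We may therefore take $\mathcal F$ finite in Lemma 1 and in the lower bounds involving $\mathcal K_n$.

## B Proofs of the lemmas

### B.1 Proof of Lemma 1

**Truncating one array.** For an array $y$ and $h\ge1$, let $[y]_h$ keep the entries with $|y_{ia}|/\mu_{ia}\le\|y\|_*/\sqrt h$, and set the others to zero. Suppose $y\neq0$. Every removed entry satisfies $|y_{ia}|\le\sqrt h\,y_{ia}^2/(\mu_{ia}\|y\|_*)$, so
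$$\|y-[y]_h\|_1\le\sqrt h\,\|y\|_*.\tag{4}$$

The variable $\sqrt h\,\langle[y]_h,\xi\rangle/\|y\|_*$ is a sum of independent symmetric terms in $[-1,1]$, with total variance at most $h$. Since $\cosh z\le1+z^2$ on $[-1,1]$, its exponential has mean at most $e^h$. Therefore
$$\Pr\big(|\langle[y]_h,\xi\rangle|>z\sqrt h\,\|y\|_*\big)\le2e^{-(z-1)h}.\tag{5}$$
Both bounds are trivial for $y=0$.

**Building the chain.** Fix $\kappa>\mathcal K_n$, and choose $(v_\pi)$ whose objective in the definition of $\mathcal K_n$ is at most $\kappa$. Apply (T3) to the arrays $v_\pi/\sqrt\mu$, and multiply the decomposition entrywise by $\sqrt\mu\le1$. With (T2), this gives a set $W=\{w_\pi\}$ such that
$$\|t_\pi-w_\pi\|_1\le C\kappa,\qquad\gamma_2(W,\|\cdot\|_*)\le C\kappa.$$
Choose subsets $W_s$ witnessing the second bound, with $W_s=W$ for large $s$. Let $w_\pi^s$ be a nearest point to $w_\pi$ in $W_s$.

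Let $s_0\ge0$ be the least integer with $2^{s_0}\ge\ell$. By the triangle inequality for $N_\ell$,
$$N_\ell(w_\pi^{s_0})\le N_\ell(t_\pi)+\|t_\pi-w_\pi\|_1+\sqrt\ell\,\|w_\pi-w_\pi^{s_0}\|_*\le\mathcal E_\ell+C\kappa.$$
Let $y_\pi^{s_0}$ be a minimizer in the definition of $N_\ell(w_\pi^{s_0})$, chosen as a function of $w_\pi^{s_0}$. For $s>s_0$, put $y_\pi^s=w_\pi^s-w_\pi^{s-1}$. Since $2^{s_0}\le2\ell$, both
$$G=\max_\pi\sum_{s\ge s_0}2^{s/2}\|y_\pi^s\|_*\qquad\text{and}\qquad\max_\pi\Big\|t_\pi-\sum_{s\ge s_0}y_\pi^s\Big\|_1$$
are at most $C(\kappa+\mathcal E_\ell)$.

**The weights.** Set $u_\pi=\sum_{s\ge s_0}[y_\pi^s]_{2^s}$. By (4), $\|t_\pi-u_\pi\|_1\le C(\kappa+\mathcal E_\ell)$.

At level $s$ there are at most $2^{2^{s+1}}$ distinct arrays $y_\pi^s$. For $z\ge4$, (5) and a union bound give
$$\Pr\Big(\max_\pi|\langle u_\pi,\xi\rangle|>zG\Big)\le\sum_{s\ge s_0}2e^{-(z-3)2^s}\le4e^{-(z-3)\ell}.$$
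Integrating this tail bounds the $L^\ell$ norm by $CG$. Now let $\kappa\downarrow\mathcal K_n$. ∎

### B.2 Proof of Lemma 2

Let $\Psi$ be convex, and put $J(y)=\frac12(\Psi(y)+\Psi(-y))-\Psi(0)$. The function $J$ is convex and nonnegative, with $J(0)=0$. Hence $e^\beta J(y)\le J(e^\beta y)$.

Let $a,\tilde a$ be independent draws from some $p\in\mathcal U_\beta(i)$. By convexity and the bound $p\le e^\beta\mu_i$,
$$
\begin{aligned}
\mathbb E\Psi\big(f_i(a)-\mathbb Ef_i(a)\big)&\le\mathbb E\Psi\big(f_i(a)-f_i(\tilde a)\big)\le\Psi(0)+\mathbb EJ(2f_i(a))\\
&\le\Psi(0)+e^\beta\,\mathbb EJ(2f_i(a_i'))\le\mathbb E\Psi\big(2e^\beta\epsilon_if_i(a_i')\big).
\end{aligned}
$$

Use this inequality to replace the summands in the order $i=n,\dots,1$. At step $i$, condition on the history up to the choice of $p_i$, and average over the independent summands already substituted. The resulting function of the $i$-th summand is convex, so the inequality applies. ∎

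## C Proof of Theorem 1

The bounds on $S_\ell(u)$ and on II follow from Lemma 1 and (2). It remains to compare term I with the true improvement.

**Step 1: the drift.** Condition on the contexts and potential rewards. Let $\hat r_{ia}=\hat f_a(x_i)$ and $d=R-\hat r$, so that $|d_{ia}|\le2B$. For $\gamma\ge\beta$, put
$$I_{ia}^\gamma=\{p(a):p\in\mathcal U_\gamma(i)\},\qquad\psi_{ia}^\gamma(y)=\min_{\rho\in I_{ia}^\gamma}y/\rho.$$
The minimum of $\hat\Delta(\pi;p,\hat r)$ over propensities of radius $\gamma$ equals
$$\Delta_\gamma(\pi)=\langle t_\pi,\hat r\rangle+\sum_i\psi_{ia_i}^\gamma\big(u_\pi(i,a_i)d_{ia_i}\big).$$
Term I is at most $\Delta_\beta(\pi)$, and it equals $\Delta_\alpha(\pi)$ when $\hat f=\hat g$.

Write the last sum as $A_\gamma(\pi)+M_\gamma(\pi)$, where
$$A_\gamma(\pi)=\sum_{i,a}p_i(a)\,\psi_{ia}^\gamma\big(u_\pi(i,a)d_{ia}\big).$$
Since $p_i(a)\in I_{ia}^\gamma$, we have $A_\gamma(\pi)\le\langle u_\pi,d\rangle$.

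For a bound in the other direction, note that every $\rho\in I_{ia}^\gamma$ is within a factor $e^{\pm\gamma}$ of $\mu_{ia}$. Likewise, $1-\rho$ is within that factor of $1-\mu_{ia}$. So $I_{ia}^\gamma$ has length at most $2(e^\gamma-e^{-\gamma})\mu_{ia}(1-\mu_{ia})$. For $\gamma\le1$, this gives
$$|p_i(a)/\rho-1|\le2(e^{2\gamma}-1)(1-\mu_{ia})\le13\gamma(1-\mu_{ia}).$$

Combining these facts with $|\langle u_\pi-t_\pi,d\rangle|\le2B\|t_\pi-u_\pi\|_1$, we obtain
$$\Delta_\gamma(\pi)-\langle t_\pi,R\rangle\le2B\|t_\pi-u_\pi\|_1+|M_\gamma(\pi)|,\tag{6}$$
and, for $\gamma\le1$,
$$\langle t_\pi,R\rangle-\Delta_\gamma(\pi)\le26B\gamma\mathcal L(\pi)+28B\|t_\pi-u_\pi\|_1+|M_\gamma(\pi)|.\tag{7}$$

**Step 2: the martingale.** As a function of $u_\pi(i,a)/\mu_{ia}$, the score $\psi_{ia}^\gamma(u_\pi(i,a)d_{ia})$ is $2Be^\gamma$-Lipschitz and vanishes at zero. Apply Lemma 2 to bounded functions on $\mathcal F$, with $\Phi(y)=\sup_\pi|y(\pi)|^\ell$. Then apply (T1) conditionally on the $a_i'$. The result is
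$$\Big\|\sup_\pi|M_\gamma(\pi)|\Big\|_{L^\ell}\le8Be^{\beta+\gamma}\Big\|\sup_\pi|\langle u_\pi,\xi\rangle|\Big\|_{L^\ell}.\tag{8}$$

By Markov's inequality, a nonnegative variable exceeds $e$ times its $L^\ell$ norm with probability at most $e^{-\ell}$. Use this for $\gamma=\beta$ and for $\gamma=\alpha$. Outside an event of probability at most $2e^{-\ell}$, (6) gives
$${\rm I}\le\langle t_\pi,R\rangle+22Be^{2\beta}S_\ell(u)\qquad\text{for all }\pi.$$
If $\alpha\le1$ and $\hat f=\hat g$, then (7) also gives $\langle t_\pi,R\rangle\le{\rm I}+26B\alpha\mathcal L(\pi)+CBS_\ell(u)$.

**Step 3: passing to the population.** Put
$$Y=\sup_\pi\big|\langle t_\pi,R\rangle-V(\pi)+V(\pi_0)\big|,\qquad\varrho=\mathbb E_\epsilon\sup_\pi\Big|\sum_i\epsilon_i\sum_at_\pi(i,a)R_{ia}\Big|.$$
Replacing $t_\pi$ by $u_\pi$ in $\varrho$ costs at most $B\sup_\pi\|t_\pi-u_\pi\|_1$. Also, $\sum_au_\pi(i,a)R_{ia}$ is the mean of $u_\pi(i,a_i')R_{ia_i'}/\mu_{ia_i'}$ over $a_i'$. Jensen's inequality and the linear case of (T1) therefore give
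$$\varrho\le BS_1(u)\le BS_\ell(u).\tag{9}$$

Symmetrization gives $\mathbb EY\le2\mathbb E\varrho$. Changing one pair $(x_i,R_i)$ changes each of $Y$ and $\varrho$ by at most $4B/n$. By two applications of McDiarmid's inequality, with probability at least $1-2e^{-\ell}$,
$$Y\le2\varrho+12B\sqrt{\ell/(2n)}\le2BS_\ell(u)+9B\sqrt{\ell/n}.$$

Together with Step 2, this proves both inequalities with failure probability at most $4e^{-\ell}=\delta$. The regret bound follows because $\hat\pi$ maximizes term I. ∎

## D Proof of Theorem 2

### D.1 The upper bound

With the stated parameters, term I equals $\Delta_\beta$, which is additive. By (6)–(8) with $\ell=1$,
$$\mathbb E\sup_\pi|\Delta_\beta(\pi)-\langle t_\pi,R\rangle|\le26\beta\mathcal L+CS_1(u).\tag{10}$$
Symmetrization and (9) give $\mathbb E\sup_\pi|\langle t_\pi,R-\mathbb ER\rangle|\le2S_1(u)$. Finally, $S_1(u)\le C\mathcal K_n$, by Lemma 1 and $\mathcal E_1\le\sqrt2\,\mathcal K_n$.

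For the lower bounds, let $P_\theta$ be the unperturbed model with independent rewards in $\{\pm1\}$ and mean array $\theta\in[-1,1]^{n\times k}$. It is allowed for every $\beta$. It suffices to bound the risk below by each of the two terms separately.

### D.2 The price of runtime uncertainty

Fix $\pi$, and let $s_{ia}$ be the sign of $t_\pi(i,a)$. Let the rewards be independent fair signs, and let the executor use
$$p_i(a)=\mu_{ia}\Big[1+\frac\beta4\Big(s_{ia}R_{ia}-\sum_b\mu_{ib}s_{ib}R_{ib}\Big)\Big].$$
These numbers sum to one. Their ratios to $\mu_{ia}$ lie in $[1-\beta/2,1+\beta/2]\subset[e^{-\beta},e^\beta]$.

The records are independent, and
$$\Pr(a_i=a,\ r_i=r)=\tfrac12\mu_{ia}(1+\theta_{ia}r),\qquad\theta_{ia}=\tfrac\beta4(1-\mu_{ia})s_{ia}.$$
The log thus has the same law as under $P_\theta$. The two targets for $\pi$ are $0$ and $\beta\mathcal L(\pi)/4$. Hence every estimator has risk at least $\beta\mathcal L/8$.

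### D.3 Additive estimators

Let an additive estimator have risk $M$. For $r=\pm1$, write
$$\phi_{\pi,i}(a,r)=c_\pi(i,a)+u_\pi(i,a)\,r/\mu_{ia}.$$
Its bias under $P_\theta$ is $\langle c_\pi,\mu\rangle+\langle u_\pi-t_\pi,\theta\rangle$. Comparing $\theta$ with $-\theta$ shows that $\|u_\pi-t_\pi\|_1\le M$.

Under $P_0$, flipping all rewards preserves the law of the log. The triangle inequality then gives $\mathbb E\max_\pi|\langle u_\pi,\xi\rangle|\le M$.

Apply (T4) to $Z_i(\pi)=u_\pi(i,a_i')/\mu_{ia_i'}$, with an extra index $o$ for which $Z_i(o)=0$. Define
$$v_\pi(i,a)=\mu_{ia}\,\mathbb E\big[Z_i^1(\pi)-Z_i^1(o)\,\big|\,a_i'=a\big].$$
By Jensen's inequality,
$$\|u_\pi-v_\pi\|_1\le\sum_i\mathbb E|Z_i^2(\pi)-Z_i^2(o)|\le CM,\qquad\|v_\pi-v_{\pi'}\|_*\le d(\pi,\pi').$$
Since $v_o=0$, (T2) gives $\mathbb E\max_\pi|\langle v_\pi,\zeta\rangle|\le CM$. Thus $\mathcal K_n\le CM$, which completes part (a).

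### D.4 Arbitrary estimators

Fix an estimator with risk at most $M>0$. Write
$$\|\theta\|_{\mathcal F}=\max_\pi|\langle t_\pi,\theta\rangle|,\qquad|\theta|^2=\sum_{i,a}\mu_{ia}\theta_{ia}^2.$$
The laws of the log satisfy ${\rm KL}(P_\theta\|P_0)\le|\theta|^2$. We first represent $\mathcal K_n$ by a random mean array. We then coarsen that array repeatedly, at a cost of $CM$ each time.

**Duality.** Index arrays by $j=(\pi,\sigma)$ with $\sigma=\pm1$, and put $t_j=\sigma t_\pi$. Consider
$$F(v)=\mathbb E\max_j\big[\langle v_j,\zeta\rangle+\|t_j-v_j\|_1\big].$$
This function is convex, and it is invariant under $v_{(\pi,\sigma)}\mapsto-v_{(\pi,-\sigma)}$. Its infimum can therefore be taken over arrays with $v_{(\pi,\sigma)}=\sigma v_\pi$. For those arrays, $F$ dominates each of the two terms defining $\mathcal K_n$. Hence $\inf F\ge\mathcal K_n/2$.

Write the expected maximum as a maximum over random indices $G_0$ coupled with $\zeta$. These couplings form a compact convex set, so the minimax theorem lets us exchange the infimum and the maximum. For an array $\theta$, the infimum of $\langle v,\theta\rangle+\|t-v\|_1$ over $v$ equals $\langle t,\theta\rangle$ if $\|\theta\|_\infty\le1$, and equals $-\infty$ otherwise. We conclude that for some coupling, $\theta^0=\mathbb E[\zeta\mid G_0]$ satisfies
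$$\|\theta^0\|_\infty\le1,\qquad\mathbb E\|\theta^0\|_{\mathcal F}\ge\mathcal K_n/2.\tag{11}$$

For any discrete variable $G$, Pinsker's inequality and the independence of the signs give
$$\mathbb E\big|\mathbb E[\zeta\mid G]\big|^2=\sum_{i,a}\mathbb E\big(\mathbb E[\epsilon_{ia}\mid G]\big)^2\le2\sum_{i,a}I(\epsilon_{ia};G)\le2H(G).\tag{12}$$
Here $I$ is mutual information and $H$ is entropy. In particular, $\mathbb E|\theta^0|^2\le d_0:=\min\{n,2\log(2|\mathcal F|)\}$.

**Consequences of small risk.** Suppose that some mean arrays are more than $8M$ apart in $\|\cdot\|_{\mathcal F}$. By Markov's inequality, the estimator identifies the true one with probability at least $3/4$.

Apply this first to the pair $0$ and $\theta/(2\max\{1,|\theta|\})$. The total variation distance between their laws is at most $\sqrt{1/8}<1/2$, so they cannot be that far apart. Thus
$$\|\theta\|_{\mathcal F}\le16M\max\{1,|\theta|\}\qquad\text{whenever }\|\theta\|_\infty\le1.\tag{13}$$

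Next let $\Theta_h=\{\theta:\|\theta\|_\infty\le1,\ |\theta|^2\le h\}$. Take $N$ points of $\Theta_h$ that are more than $64M$ apart, and divide them by 8. Fano's inequality gives $\frac34\log N\le h/64+\log2$. Using a maximal separated set, we can therefore partition $\Theta_h$ into at most $e^{h/48+1}$ cells of diameter at most $128M$.

For $\theta$ in the cube, let $Q(\theta)$ record the integer $h=\max\{1,\lceil|\theta|^2\rceil\}$ and the cell of $\Theta_h$ containing $\theta$. Give this label the weight $e^{-h/48-1}/(h(h+1))$. The weights sum to at most one. Gibbs' inequality then shows that every random $\theta$ in the cube satisfies
$$H(Q(\theta))\le\mathbb E\big[h/48+1+\log(h(h+1))\big]\le\tfrac14\mathbb E|\theta|^2+C.\tag{14}$$

**Coarsening.** Define $G_{s+1}=Q(\theta^s)$ and $\theta^{s+1}=\mathbb E[\theta^s\mid G_{s+1}]$. Each $G_{s+1}$ is a function of $G_s$, so $\theta^{s+1}=\mathbb E[\zeta\mid G_{s+1}]$. The array $\theta^{s+1}$ is an average over the cell containing $\theta^s$. It therefore stays in the cube, and $\|\theta^{s+1}-\theta^s\|_{\mathcal F}\le128M$.

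By (12) and (14),
$$\mathbb E|\theta^{s+1}|^2\le\tfrac12\mathbb E|\theta^s|^2+C.$$
After $s=\lceil\log_2d_0\rceil$ steps we have $\mathbb E|\theta^s|^2\le C$, and (13) gives $\mathbb E\|\theta^s\|_{\mathcal F}\le CM$. By (11), $\mathcal K_n/2\le128Ms+CM$. Together with D.2, this proves part (b).

### D.5 An instance where additivity costs a logarithm

The policies will be paths in a tree. Quadratic statistics at deep levels will single out a few ancestors, and only those ancestors need to be estimated.

**Construction.** Let $J$ be a large integer, let $m\in\{J^9,J^9+1\}$ be odd, and put $g_l=J^{11l}$. There are three actions, with propensities $(1/m,1/m,1-2/m)$. The contexts are distinct and are split into levels $l=1,\dots,J$. Level $l$ consists of $g_l$ groups of $m$ records, so it has $n_l=mg_l$ records. Then $J\asymp\log n/\log\log n$.

A node of depth $l$ is a sequence $(s_1,\dots,s_l)$ with $s_j\in\{\pm1\}^{g_j}$. There are at most $4^{g_l}$ such nodes. Give each node $\nu$ of depth $l-1$ a sign vector $\eta_\nu$ on level $l$. Its child $(\nu,s)$ receives the vector
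$$h_{(\nu,s)}(i)=\eta_\nu(i)\,s(\text{group of }i).$$
We choose the $\eta_\nu$ so that
$$|\langle h_\omega,h_{\omega'}\rangle|\le3n_l/\sqrt m\quad\text{for all depth-}l\text{ nodes }\omega,\omega'\text{ with different parents}.\tag{15}$$
This is possible because, for independent random signs, Hoeffding's inequality bounds the failure probability by $\sum_l16^{g_l}\cdot2e^{-9g_l/2}<1$.

Each path $(\nu_1,\dots,\nu_J)$ defines a policy. On level $l$, it adds $h_{\nu_l}(i)/n_l$ to $\pi_0(1|x_i)$ and subtracts the same amount from $\pi_0(2|x_i)$. This is a valid policy because $n_l\ge m$.

**The complexity is large.** Choose a path from the signs, level by level. In each group $G$, set $s_l(G)$ to the sign of $\sum_{i\in G}\eta_{\nu_{l-1}}(i)\epsilon_{i1}$. Let $\pi$ be the resulting policy, and let $\theta=\mathbb E[\zeta\mid\pi]$.

On level $l$ we have $\theta_{i1}=c_mh_{\nu_l}(i)$, where $c_m=\mathbb E|\epsilon_1+\dots+\epsilon_m|/\sqrt m\in[2^{-1/2},1]$. The other two columns vanish. For any $(v_\pi)$,
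$$c_mJ/n=\mathbb E\langle t_\pi,\theta\rangle\le\max_{\pi'}\|t_{\pi'}-v_{\pi'}\|_1+\mathbb E\langle v_\pi,\zeta\rangle.$$
Thus $n\mathcal K_n\ge J/\sqrt2$. By part (b), $\mathfrak M>0$.

**Few nodes matter.** It remains to show that $n\mathfrak M\le C$. We treat action 1; action 2 is identical. Let $b_i=\mathbb ER_{i1}$. For a node $\nu$ of depth $l$, let $z(\nu)=\langle h_\nu,b\rangle/n_l$. We must estimate $\sum_lz(\nu_l)$ uniformly over paths.

For a node $\nu$ of depth $l-1$, put
$$A(\nu)=\frac1{g_l}\sum_{G\text{ in level }l}\Big(\frac1m\sum_{i\in G}\eta_\nu(i)b_i\Big)^2.$$
Every child of $\nu$ has $|z|\le\sqrt{A(\nu)}$, and some child has $z\ge A(\nu)$. Call $\nu$ *heavy* if $A(\nu)\ge J^{-2}$.

Suppose there are $N$ heavy nodes at one depth. Sum the vectors of one such child of each. Cauchy–Schwarz and (15) give $N^2J^{-4}\le N+3N^2/\sqrt m$, so $N\le2J^4$. The heavy nodes and their ancestors thus form a deterministic set $\mathcal H$ of at most $2J^6$ nodes.

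**Finding the heavy nodes.** Put $X_i=m\mathbf 1\{a_i=1\}r_i$, which has mean $b_i$. For a node $\nu$ and a group $G$ of the next level, let
$$U_G=m^{-2}\sum_{i\ne i'\in G}\eta_\nu(i)\eta_\nu(i')X_iX_{i'}.$$
Its mean is within $1/m$ of the corresponding square in $A(\nu)$. Also, $|U_G|$ is at most the square of a binomial variable of mean one, so $\mathbb EU_G^2\le15$.

Let $\hat A(\nu)$ be the average of the $U_G$ after clipping them to $[-J^3,J^3]$. Its bias is at most $1/m+15J^{-3}\le J^{-2}/2$. By Hoeffding's inequality,
$$\Pr\big(|\hat A(\nu)-A(\nu)|>J^{-2}\big)\le2e^{-g_l/(8J^{10})}=2e^{-Jg_{l-1}/8}.$$
By a union bound, all these errors are at most $J^{-2}$ on an event $\Omega$ of probability $1-o(1/J)$.

Flag $\nu$ if $\hat A(\nu)\ge2J^{-2}$. On $\Omega$, flagged nodes are heavy, and the children of unflagged nodes have $|z|\le\sqrt3/J$.

**The estimator.** Call a node *active* if it or one of its descendants is flagged. For an active node of depth $l\geq1$, estimate $z(\nu)$ by $\langle h_\nu,X\rangle/n_l$, clipped to $[-1,1]$. For an inactive node, estimate it by zero.

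Each clipped statistic has mean squared error at most $1/g_l\le J^{-11}$. Its largest error over $\mathcal H$ therefore has mean at most $\sqrt{2J^{-5}}$.

Along any path, the active nodes form an initial segment, which lies in $\mathcal H$ on $\Omega$. The first inactive node contributes an error of at most one. Every later node has an unflagged parent, so on $\Omega$ it contributes at most $\sqrt3/J$. Outside $\Omega$, the total error is at most $2J$. The expected uniform error is therefore at most
$$J\sqrt{2J^{-5}}+1+\sqrt3+o(1)\le C.$$
Hence $\mathfrak M\le C/n\le C\mathcal K_n/J$, which proves part (c). ∎

## E Proof of Theorem 3

**Upper bound.** Maximize $\Delta_0$ over $\mathcal F$, to arbitrary precision, with $\ell=1$ and $\hat r=0$. The regret is at most twice the uniform estimation error. By (9), (10) and Lemma 1, the mean of that error is at most
$$C\,\mathbb ES_1(u)\le C\,\mathbb E\mathcal W_n\le Cw/\sqrt n.$$

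**Lower bound.** Fix contexts $z_1,\dots,z_m$, and form $\mu$, $t_\pi$ and $\mathcal W_m$ from them. Generate each record by drawing a uniform index $j\le m$, the context $z_j$, and rewards in $\{\pm1\}$ with means $\theta_{ja}$. Then $V(\pi)-V(\pi_0)=\langle t_\pi,\theta\rangle$. Revealing $j$ can only help the learner.

Put $\nu_{ja}=n\mu_{ja}/m$. Give the variables $(1+\theta_{ja})/2$ independent ${\rm Beta}(\nu_{ja}/2,\nu_{ja}/2)$ priors. If cell $(j,a)$ has $N_{ja}$ observations with reward sum $\Sigma_{ja}$, the posterior mean is
$$\bar\theta_{ja}=\Sigma_{ja}/(\nu_{ja}+N_{ja}).$$
Let $F(\theta)=\sup_\pi\langle t_\pi,\theta\rangle$. Every learner has Bayes regret at least $\mathbb EF(\theta)-\mathbb EF(\bar\theta)$.

As $n\to\infty$, we have $N_{ja}/\nu_{ja}\to1$ in probability. By the normal limit of the Beta law and the central limit theorem, the variables
$$\sqrt{\nu_{ja}}\,\theta_{ja}\qquad\text{and}\qquad(\Sigma_{ja}-N_{ja}\theta_{ja})/\sqrt{\nu_{ja}}$$
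converge jointly to independent standard Gaussians $g_{ja}$ and $g'_{ja}$. Hence $\sqrt{\nu_{ja}}\,\bar\theta_{ja}$ converges to $(g_{ja}+g'_{ja})/2$, which has variance $1/2$.

The second moments of $\sqrt{\nu_{ja}}\,\theta_{ja}$ and $\sqrt{\nu_{ja}}\,\bar\theta_{ja}$ are at most one. The function $F$ is Lipschitz and positively homogeneous. The rescaled expectations therefore converge, and
$$\liminf_n\sqrt n\,{\rm Reg}_n\ge(1-2^{-1/2})\sqrt m\;\mathbb EF(g/\sqrt\mu).$$

Jensen's inequality gives $\mathbb EF(g/\sqrt\mu)\ge\mathbb E|g_{11}|\cdot\mathbb EF(\zeta)$. Since $t_{\pi_0}=0$ and $\zeta$ is symmetric, $\mathbb EF(\zeta)\ge\mathcal W_m/2$. Taking the supremum over $m$ and the contexts completes the proof. ∎
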